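\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\prf}{\noindent{\bf Proof. }}

\begin{document}

\begin{center}
{\large\bf WORST-CASE BEHAVIOR OF CAUCHY-LIKE AND PELLET-LIKE RESULTS FROM POWERS OF THE COMPANION MATRIX}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a polynomial of degree $n=km$ with $m\ge2$, the $k$th power of the companion matrix is the block companion matrix of a $k\times k$ matrix polynomial. We ask how far the resulting Cauchy bound can exceed the largest modulus of the zeros when the similarity transformation and the subordinate norm are chosen optimally. As $k\to\infty$, the worst ratio is asymptotic to $\sqrt{(m+1)^{m+1}/(m-1)^{m-1}}<en/k$, uniformly in $m$, and for every odd $k$ it is attained by $(z-1)^n$. For fixed $m$ and $k\to\infty$, we show that diagonal scalings are worse by a factor greater than two, and we find the sharp dominance ratio beyond which the Block Gershgorin theorem, in a suitable norm, isolates the largest zero.

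\medskip\noindent{\bf Key words:} companion matrix, matrix polynomial, Cauchy, Gershgorin, overestimation

\noindent{\bf AMS(MOS) subject classification:} 12D10, 15A18, 15A60, 30C15
\end{abstract}

\section{Introduction}

The worst case of Cauchy's bound on polynomial zeros is known exactly, and the bound itself extends to matrix polynomials. These facts are the content of the following two theorems. All matrix norms below are subordinate to a vector norm.

\begin{theorem}\label{scalar}
{\bf (Cauchy's bound and its worst case)} (\cite[Section 27]{Marden})
Let $R$ be the largest modulus of the zeros of $p(z)=z^n+a_{n-1}z^{n-1}+\dots+a_0$, and let $s$ be the largest nonnegative root of $x^n-|a_{n-1}|x^{n-1}-\dots-|a_0|$. Then $R\le s\le R/(2^{1/n}-1)$, with equality on the right for $(z-1)^n$.
\end{theorem}

\begin{theorem}\label{matrix}
{\bf (Cauchy's bound for matrix polynomials)} (\cite{HT})
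The eigenvalues of $P(w)=Iw^m-M_1w^{m-1}-\dots-M_m$ lie in $|w|\le s$, where the \emph{Cauchy radius} $s$ is the largest nonnegative root of $x^m-\|M_1\|x^{m-1}-\dots-\|M_m\|$.
\end{theorem}

The second theorem also applies to a scalar polynomial. Throughout, $n=km$ with $k\ge1$ and $m\ge2$. The companion matrix of $p$ and its $k$th power have the form
\[
C=\begin{pmatrix}0&&&-a_0\\1&&&-a_1\\&\ddots&&\vdots\\&&1&-a_{n-1}\end{pmatrix},
\qquad
C^k=\begin{pmatrix}0&&&M_m\\I&&&M_{m-1}\\&\ddots&&\vdots\\&&I&M_1\end{pmatrix},
\]
with $k\times k$ blocks $M_j$. The eigenvalues of the corresponding $P$ are the $k$th powers of the zeros of $p$.

Melman used this for $k=2$ in \cite{M13}, where higher powers are mentioned as a possibility. In \cite{M15} he first replaced $M_j$ by $S^{-1}M_jS$, with $S$ diagonalizing $M_1$, and obtained markedly better bounds for random polynomials. He could also isolate the largest zero much more often than with Pellet's theorem, using Gershgorin's theorem or the following block version.

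\begin{theorem}\label{block}
{\bf (Block Gershgorin theorem, column form)} (\cite{FV})
Every eigenvalue $w$ of a block matrix $(T_{ij})$ with $k\times k$ blocks satisfies, for at least one $j$,
\[
\min_{\|u\|=1}\|(T_{jj}-wI)u\|\le\sum_{i\ne j}\|T_{ij}\| .
\]
\end{theorem}

Related bounds were derived from other companion forms in \cite{M17}, and Hall, Marsli and Stewart \cite{HMS} combined powers of $C$ with diagonal balancing. The evidence for the quality of these bounds is numerical, apart from Gelfand's formula, which concerns $k\to\infty$ for a fixed polynomial. Worst-case analyses are classical for bounds that depend only on the moduli of the coefficients \cite{vdS}, but we know of none for the bounds obtained from $C^k$ with $2\le k<n$.

We therefore ask how much can be guaranteed if $S$ and the norm are chosen as well as possible. A similarity only changes the norm, so we let $s_k(p)$ be the infimum of the Cauchy radius of $P$ over all subordinate norms, and define
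\[
\Gamma_{n,k}=\sup\{s_k(p): p \text{ is monic of degree $n$ with all its zeros in } |z|\le1\}.
\]
Multiplying the zeros by $c\neq0$ multiplies $M_j$ by $c^{kj}$, up to a common diagonal similarity. Hence $\Gamma_{n,k}^{1/k}$ is the worst ratio of the optimized bound to the largest modulus of the zeros. For $k=1$ it is asymptotic to $n/\ln2\approx1.44n$.

We determine $\Gamma_{n,k}$ within a factor of two for all $k$ and $m$, and asymptotically as $k\to\infty$. In the case $k=2$ of \cite{M15}, the worst ratio lies between $0.69n$ and $0.70n$ for large $n$. Diagonalizing $M_1$ can give an arbitrarily large ratio, but a nearly optimal $S$ can be found by solving linear systems.

Section 2 reduces these problems to questions about nonnegative matrices. The Cauchy-like results are in Section 3, the isolation of the largest zero is treated in Section 4, and Section 5 compares the constants.

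\section{Preliminaries}

We write $\rho(T)$ for the spectral radius of $T$ and $\bar O(a;r)$ for the closed disc with center $a$ and radius $r$. Absolute values of matrices and inequalities between them are entrywise. In a weighted maximum norm, $|T|\le T'$ implies $\|T\|\le\|T'\|$.

Let $N$ be the companion matrix of $z^n$, let $X$ be the last block column of $C^k$, and let $Y=(0\ \dots\ 0\ I)$. Then
\begin{equation}\label{XY}
C^k-N^k=XY,\qquad M_j=YN^{k(j-1)}X .
\end{equation}
We identify $\C^n$ with the polynomials of degree less than $n$, so that $C$ and $N$ are multiplication by $z$ modulo $p$ and modulo $z^n$.

Let $z_1,\dots,z_n$ be the zeros of $p$ and $D=\operatorname{diag}(z_1,\dots,z_n)$. Let $L$ be the $n\times n$ matrix with ones on and below the diagonal, and $U$ the one with ones strictly above it, all other entries being zero. The first lemma is an explicit instance of a known technique, the reduction of two companion matrices to complementary triangular forms (see \cite{BK,Z}). What matters here are the signs of the entries.

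\begin{lemma}\label{tri}
Let $\Phi$ have the columns $f_j=z^{n-j}\prod_{l<j}(z-z_l)$, $1\le j\le n$. Then $C\Phi=\Phi DL$ and $N\Phi=-\Phi DU$. The range of $\Phi$ contains that of $X$, and $\Phi$ is invertible if $p(0)\ne0$.
\end{lemma}
\prf Put $q_j=zf_j$ and $q_{n+1}=p$. Then $q_1=z^n$ and $q_j-q_{j+1}=z_jf_j$, so
\[
Cf_j=q_j-p=\sum_{i\ge j}z_if_i,\qquad Nf_j=q_j-z^n=-\sum_{i<j}z_if_i .
\]
The range of $\Phi$ is thus invariant under $C$ and $N$. It contains $z^n-p$, which spans the range of $C-N$, and therefore the range of $XY=\sum_{i<k}C^i(C-N)N^{k-1-i}$. If $p(0)\neq0$, the $f_j$ vanish to different orders at the origin and are independent. \qed

\medskip
We now set
\[
A=(DL)^k,\qquad B=(-DU)^k,\qquad G_j=B^{j-1}(A-B),\qquad \Psi=Y\Phi .
\]
By (\ref{XY}) and Lemma \ref{tri}, $M_j\Psi=\Psi G_j$, and the range of $\Psi$ contains that of every $M_j$. If $p(0)\ne0$, then
\begin{equation}\label{words}
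G_{j_1}G_{j_2}\cdots G_{j_r}=\Phi^{-1}N^{k(j_1-1)}X\,M_{j_2}\cdots M_{j_r}\Psi .
\end{equation}
In that case, taking $r=1$ shows that $G_j$ has rank at most $k$ and has the same nonzero eigenvalues as $M_j$, with multiplicities. The next lemma carries norm estimates from the $G_j$ to the $M_j$, whether or not $p(0)=0$.

\begin{lemma}\label{transfer}
Let $F_1,\dots,F_r$ be polynomials in $m$ noncommuting variables without constant term, and let $c_i>0$. If $\|F_i(G_1,\dots,G_m)\|\le c_i$ for all $i$ in some norm, then there is a norm in which $\|F_i(M_1,\dots,M_m)\|\le c_i$ for all $i$.
\end{lemma}
\prf On the range of $\Psi$, put $\|u\|'=\min\{\|v\|:\Psi v=u\}$. Since $F_i(M)\Psi=\Psi F_i(G)$, we have $\|F_i(M)u\|'\le c_i\|u\|'$. Each $F_i(M)$ maps $\C^k$ into this range. On a complementary subspace we can therefore choose a norm $\|\cdot\|''$ so large that $\|F_i(M)y\|'\le c_i\|y\|''$ for all $i$. The norm $\|u+y\|=\|u\|'+\|y\|''$ has the required property. \qed

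\medskip
If all $|z_i|\le1$, then $|A|\le L^k$ and $|B|\le U^k$, with equality for $(z-1)^n$. The entries of these triangular matrices are
\begin{equation}\label{entries}
(L^k)_{j+d,j}=\binom{d+k-1}{k-1}\quad(d\ge0),\qquad (U^k)_{j,j+d}=\binom{d-1}{k-1}\quad(d\ge1).
\end{equation}
To estimate them, we introduce
\[
H=\frac{(m+1)^{m+1}}{m^m},\qquad K=\frac{m^m}{(m-1)^{m-1}},\qquad W_m=\sqrt{HK},\qquad t=\Bigl(\frac KH\Bigr)^{1/(2m)} .
\]
The function $g(R)=R(1-1/R)^m$ increases from $0$ to $\infty$ for $R>1$, and we let $R_m>1$ be the solution of $g(R)=K$.

\begin{lemma}\label{const}
{\bf (a)} $m+1<W_m<\min\{em,R_m\}$ and $m/(m+1)<1-1/R_m<t<1$.

\noindent{\bf (b)} For the vector norm $\max_i t^i|v_i|$, we have $\|L^k\|\le W_m^k$ and $\|U^k\|\le W_m^k$.
\end{lemma}
\prf {\bf (a)} We have $W_m^2=(m+1)^{m+1}/(m-1)^{m-1}>(m+1)^2$. By concavity, $\ln W_m=\frac12\int_{m-1}^{m+1}(1+\ln u)\,du<1+\ln m$. On $[0,1]$, the function $\theta^m(1-\theta)$ attains its maximum $1/H$ only at $m/(m+1)$. Taking $\theta=1-1/W_m$ gives $g(W_m)<W_m^2/H=K$, so $W_m<R_m$. Consequently $(1-1/R_m)^m=K/R_m<K/W_m=t^m$. The remaining inequalities follow from $R_m>m+1$ and $K<H$.

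{\bf (b)} With $t_0=m/(m+1)<t$, the formulas (\ref{entries}) give
\[
\|L^k\|\le\Bigl(\frac t{t_0}\Bigr)^n\sum_{d\ge0}\binom{d+k-1}{k-1}t_0^d=t^nH^k,
\qquad
\|U^k\|\le t^{-n}\binom{n-1}{k}\le t^{-n}K^k .
\]
Both right-hand sides equal $W_m^k$. \qed

\medskip
\noindent{\bf Remark.} If $\|M_j\|\le c\,y^j$ for all $j$, with $c,y>0$, then summing a geometric series shows that the Cauchy radius is less than $(1+c)y$. We use this repeatedly.

\section{Cauchy-like results}

Our main theorem extends the worst-case statement of Theorem \ref{scalar} to powers of the companion matrix.

\begin{theorem}\label{main}
Let $n=km$ with $m\ge2$, let $W_m=\sqrt{(m+1)^{m+1}/(m-1)^{m-1}}$, and let $\lambda=\rho(L^k+U^k)$. Then the following holds.

\noindent{\bf (a)} $\lambda/2\le s_k((z-1)^n)\le\Gamma_{n,k}\le\min\{2\lambda,\,3W_m^k\}$. In particular, $\Gamma_{n,k}^{1/k}<3^{1/k}en/k$.

\noindent{\bf (b)} If $k$ is odd, then $\Gamma_{n,k}=s_k((z-1)^n)$.

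\noindent{\bf (c)} As $k\to\infty$, uniformly in $m\ge2$,
\[
\Gamma_{n,k}\ \sim\ s_k((z-1)^n)\ \sim\ \frac{1+\sqrt5}{2}\cdot\frac{(1-m^{-2})^{1/4}}{\sqrt{8\pi k}}\;W_m^k .
\]
\end{theorem}
\prf Write $p_*=(z-1)^n$, $\bar A=L^k$ and $\bar B=U^k$, and let $p$ have its zeros in $|z|\le1$. The matrix $\bar A+\bar B$ is irreducible, because its lower triangle and its $(1,n)$ entry are positive.

{\bf (a)} Let $v>0$ be a Perron vector of $\bar A+\bar B$. In the norm $\max_i|u_i|/v_i$, both $\|A-B\|$ and $\|B\|$ are at most $\lambda$, so $\|G_j\|\le\lambda^j$. In the norm of Lemma \ref{const}, $\|G_j\|\le2W_m^{kj}$. Lemma \ref{transfer} and the remark above give the two upper bounds.

For the lower bound, let $s$ be the Cauchy radius for $p_*$ in any norm. Give a vector with blocks $u_1,\dots,u_m\in\C^k$ the norm $\sum_is^i\|u_i\|$. Then $\|N^k\|\le s$, and $\|C^k\|\le s$ because $\sum_j\|M_j\|s^{-j}=1$. By Lemma \ref{tri}, $\bar A+\bar B$ is similar to $C^k+(-1)^kN^k$, so $\lambda\le2s$.

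{\bf (b)} For odd $k$ we have $G_j(p_*)=\pm\bar B^{j-1}(\bar A+\bar B)$. All entries of $G_j(p_*)$ therefore have the same sign, and $|G_j(p)|\le|G_j(p_*)|$. Fix any norm on $\C^k$ and any numbers $c_j>\|M_j(p_*)\|$. By (\ref{words}), the products of the matrices $G_j(p_*)/c_j$ form a bounded set. By entrywise domination, so do the products of the matrices $G_j(p)/c_j$.

Following Rota and Strang \cite{RS}, put $\|u\|=\sup_T\|Tu\|_2$, where $T$ runs over the latter products and $I$. Then $\|G_j(p)\|\le c_j$, and Lemma \ref{transfer} yields a norm with $\|M_j(p)\|\le c_j$ for all $j$. Hence $s_k(p)\le s_k(p_*)$.

{\bf (c)} Put $\kappa=\rho(\bar A\bar B)^{1/2}$ and $\varphi=(1+\sqrt5)/2$. We take $k$ large, and all limits are uniform in $m$.

\emph{Step 1: the size of $\kappa$.} Let $a=\binom{n+k-2}{k-1}$ and $b=\binom{n-2}{k-1}$. By (\ref{entries}), the nonzero entries of $\bar A$ and $\bar B$ are
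\[
\bar A_{n-i,1+j}=a\prod_{0\le l<i+j}\alpha_l,\qquad \bar B_{1+j,n-i}=b\prod_{0\le l<i+j}\beta_l ,
\]
where the factors $\alpha_l=1-\frac{k-1}{n+k-2-l}$ and $\beta_l=1-\frac{k-1}{n-2-l}$ decrease with $l$. Thus $\bar A$ and $\bar B$ are bounded above by the rank-one matrices with entries $a\alpha_0^{i+j}$ and $b\beta_0^{i+j}$. With $h=\lceil m\sqrt k\rceil$, they are bounded below by the rank-one matrices with entries $a\alpha_{2h}^{i+j}$ and $b\beta_{2h}^{i+j}$ for $i,j<h$, and zeros elsewhere. By monotonicity of the spectral radius,
\[
\sqrt{ab}\;\frac{1-(\alpha_{2h}\beta_{2h})^h}{1-\alpha_{2h}\beta_{2h}}\le\kappa\le\frac{\sqrt{ab}}{1-\alpha_0\beta_0}.
\]
Since $h/n\to0$, we have $1-\alpha_l\beta_l\sim2/(m+1)$ for $l=0$ and $l=2h$. Since $h/m\to\infty$, we have $(\alpha_{2h}\beta_{2h})^h\to0$. Stirling's formula now gives
\begin{equation}\label{kappa}
\kappa^2\sim\frac{(m+1)^2}{4}\,ab\sim\frac{m-1}{4m}\cdot\frac{(n+k)!}{(n-k)!\,(k!)^2}\sim\frac{\sqrt{1-m^{-2}}}{8\pi k}\,W_m^{2k}.
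\end{equation}

\emph{Step 2: the squares are negligible.} By (\ref{entries}), the ratio of an entry of $\bar A^2=L^{2k}$ to the corresponding nonzero entry of $\bar A$ is $\binom{d+2k-1}{k}/\binom{2k-1}{k}$. For $\bar B$ the ratio is $\binom{d-k}{k}/\binom{2k-1}{k}$. Zero entries remain zero. Hence $\bar A^2\le\nu\bar A$ and $\bar B^2\le\nu\bar B$, where
\[
\nu=\binom{n+2k}{k}\Big/\binom{2k-1}{k}\le4k\Bigl(\frac{e(m+2)}4\Bigr)^k\le4k\Bigl(\frac e3\Bigr)^kW_m^k .
\]
The last inequality uses $W_m>m+1\ge\frac34(m+2)$. Put $\sigma=\kappa+\nu$ and $\eta=\nu/\sigma$. By (\ref{kappa}), $\eta$ tends to zero exponentially in $k$.

\emph{Step 3: the upper bound.} Let $x\ge0$ be an eigenvector of $\bar A\bar B$ for $\kappa^2$, and let $y=\bar Bx/\kappa$. Then $\bar Ay=\kappa x$ and $\bar Bx=\kappa y$, and Step 2 gives $\bar Ax\le\nu x$ and $\bar By\le\nu y$. So $v=x+y$ satisfies $(\bar A+\bar B)v\le\sigma v$, and $v>0$ by irreducibility. In the norm $\max_i|u_i|/v_i$ we obtain
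\[
\|\bar A+\bar B\|\le\sigma,\qquad\|G_1\|\le\sigma,\qquad\|G_j\|\le\eta^{j-2}\sigma^j\quad(j\ge2).
\]
As $\varphi^{-1}+\varphi^{-2}=1$, Lemma \ref{transfer} shows that $\Gamma_{n,k}\le(\varphi+o(1))\kappa$.

\emph{Step 4: the lower bound.} For $p_*$,
\[
G_1^2=\pm(\bar A\bar B+\bar B\bar A)+\bar A^2+\bar B^2,\qquad G_2=\pm\bar B\bar A-\bar B^2 .
\]
Let $Z$ be $G_1^2/\sigma^2$ or $G_2/\sigma^2$, and let $Z_0$ be the corresponding first term, $\pm(\bar A\bar B+\bar B\bar A)/\sigma^2$ or $\pm\bar B\bar A/\sigma^2$. In the norm of Step 3, $\|Z\|\le1$, $\|Z_0\|\le1$ and $\|Z-Z_0\|\le\eta$. Moreover, $\rho(Z_0)\ge\kappa^2/\sigma^2=(1-\eta)^2$. With $r=k^2$ and $k$ large, it follows that
\[
\|Z^r\|\ge(1-\eta)^{2r}-r\eta\ge\tfrac12 .
\]
On the other hand, $Z$ has rank at most $k$, so its minimal polynomial has degree at most $k+1$. Interpolate $w^r$ at the roots of this polynomial by Newton's formula. The divided difference of order $j$ has modulus at most $\binom rj\rho(Z)^{r-j}$, and $\|Z-\xi I\|\le2$ for each root $\xi$. Therefore
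\[
\tfrac12\le\|Z^r\|\le\sum_{j=0}^k\binom rj2^j\rho(Z)^{r-j}\le e^2k^{2k}\rho(Z)^{k^2-k},
\]
which forces $\rho(Z)\to1$. Thus $\rho(M_1)\sim\kappa$ and $\rho(M_2)\sim\kappa^2$. Every norm satisfies $\|M_j\|\ge\rho(M_j)$, so $s_k(p_*)\ge(\varphi-o(1))\kappa$. Together with Step 3 and (\ref{kappa}), this proves (c). \qed

\medskip
We do not know whether (b) also holds for even $k$. The matrices $L$ and $U$ are discrete Volterra operators, and the rank-one approximation in Step 1 has a known counterpart for powers of the continuous ones \cite{E}.

The next theorem measures what is gained by allowing a nondiagonal $S$, as was done in \cite{M15}. A vector norm is \emph{absolute} if it depends only on the moduli of the coordinates. This covers the $1$-, $2$- and $\infty$-norms after any diagonal scaling.

\begin{theorem}\label{diag}
Let $n=km$ with $m\ge2$, and define $\Gamma'_{n,k}$ like $\Gamma_{n,k}$, but using only absolute vector norms. Put
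\[
r=m+\sqrt{m^2+1},\qquad V_m=r\Bigl(\frac{r+1}{r-1}\Bigr)^m .
\]
Then $\Gamma'_{n,k}\le2V_m^k$, and $(\Gamma'_{km,k})^{1/k}\to V_m$ as $k\to\infty$ with $m$ fixed. Moreover, $V_m>2em>2W_m$.
\end{theorem}
\prf Give a Laurent series $\sum u_iz^i$ the submultiplicative norm $\sum|u_i|r^i$. If the zeros of $p$ lie in $|z|\le1$, then $\|p\|\le(r+1)^n$, and the expansion of $1/p$ at infinity has norm at most $(r-1)^{-n}$. The remainder of $z^ku$ modulo $p$ is $p$ times the part of $z^ku/p$ with negative exponents. Hence $\|C^k\|\le V_m^k$. For $\deg u<k$ we have $C^k(z^{n-k}u)=\sum_jz^{n-kj}M_ju$, so $\|M_j\|\le r^{k(j-1)}V_m^k\le V_m^{kj}$. This proves the upper bound.

For an absolute norm, $\|M_1\|$ is at least the modulus of each diagonal entry of $M_1$. For $p=(z-1)^n$, these entries are the coefficients of $z^i$ in the remainders of $z^{i+k}$, where $n-k\le i<n$. Taylor expansion at $1$ shows that they equal
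\[
\sum_{l=i}^{n-1}(-1)^{l-i}\binom{i+k}{l}\binom li=\pm\binom{i+k}{k}\binom{k-1}{n-1-i}.
\]
Let $\xi=m/(r-1)$. Since $r^2-1=2mr$, we have $1-\xi=m/(r+1)$, $m+\xi=r\xi$ and $m+\xi-1=r(1-\xi)$. For $i=n-k+\lfloor\xi k\rfloor$, the $k$th root of the modulus of the entry tends to
\[
\frac{(m+\xi)^{m+\xi}}{(m+\xi-1)^{m+\xi-1}\,\xi^\xi(1-\xi)^{1-\xi}}=r\Bigl(\frac{\xi}{1-\xi}\Bigr)^m=V_m .
\]
Finally, $V_m>re^{2m/r}\ge2em$. \qed

\medskip
We turn to the squared companion matrix. With $c_j=a_{n-j}$, and $c_j=0$ for $j>n$, its blocks are
\begin{equation}\label{two}
M_j=\begin{pmatrix}-c_{2j}&c_1c_{2j}-c_{2j+1}\\-c_{2j-1}&c_1c_{2j-1}-c_{2j}\end{pmatrix}.
\end{equation}
In its best form, squaring slightly more than halves the worst ratio of Cauchy's bound for large $n$.

\begin{theorem}\label{square}
For all sufficiently large even $n$, $\;0.69\,n<\Gamma_{n,2}^{1/2}<0.70\,n$.
\end{theorem}
\prf By scaling, we may consider a sequence of polynomials with $n\to\infty$ and zeros in $|z|\le1/n$. Passing to a subsequence, assume that $c_1\to u$, where $|u|\le1$. Since $\prod_i(1-z_iy)=\exp(c_1y+O(1/n))$ locally uniformly in $y$, we have $c_j\to u^j/j!$. The bound $|c_j|\le1/j!$ allows us to take limits termwise in $\sum_j\|M_j\|x^{-j}$ for any fixed norm and $x>0$. If $u=0$, the sum tends to zero. Otherwise, (\ref{two}) gives $S^{-1}M_jS\to u^{2j}T_j$, where
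\[
S=\begin{pmatrix}u&\sqrt3\,u\\0&2\sqrt3\end{pmatrix},\qquad
T_j=\frac1{(2j)!}\begin{pmatrix}j-1&-\sqrt3\,j\,\frac{2j-3}{2j+1}\\-j/\sqrt3&j-1\end{pmatrix}.
\]
Here $\|T_1\|_2=\rho(T_1)=1/\sqrt{12}$. Summing the squares of the entries gives $\|T_2\|_2\le2/4!$, $\|T_3\|_2\le4/6!$ and $\|T_j\|_2\le3j/(2j)!$ for $j\ge4$. Hence $\sum_j\|T_j\|_2\,(0.70)^{-2j}<0.99$, which proves the upper bound.

For the lower bound take $(z+1/n)^n$, for which $u=1$. We have $\rho(T_2)=(1+2/\sqrt5)/4!>0.0789$ and $\rho(T_3)=(2+3\sqrt{3/7})/6!>0.0055$, so $\sum_{j\le3}\rho(T_j)\,(0.69)^{-2j}>1.005$. Since $\|M_j\|\ge\rho(M_j)\to\rho(T_j)$ in every norm, the lower bound follows. \qed

\medskip
The norms in Theorem \ref{main} were constructed from the zeros. The next theorem compares two ways of choosing $S$ from the coefficients. Part (b) adapts a standard construction of ellipsoidal norms for the joint spectral radius (see \cite{BN}).

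\begin{theorem}\label{choice}
{\bf (a)} Let $k=2$ and $p(z)=z^4+\varepsilon z^3-z$ with $0<\varepsilon<1$, so that the zeros lie in $|z|\le2$. For every $S$ that diagonalizes $M_1$ and every absolute norm, the Cauchy radius $s$ of $S^{-1}PS$ satisfies $s^2\ge(1-\varepsilon^3)/(2\sqrt\varepsilon)$.

\noindent{\bf (b)} Let $p$ be any monic polynomial of degree $km$. If $x>s_k(p)$, then the linear equation
\begin{equation}\label{stein}
Q-\sum_{j=1}^mx^{-2j}M_j^*QM_j=I
\end{equation}
has a unique Hermitian solution, and it is positive definite. Conversely, if (\ref{stein}) has a positive definite solution for some $x>0$ and $S=Q^{-1/2}$, then the Cauchy radius of $S^{-1}PS$ in the $2$-norm is less than $2x$.
\end{theorem}
\prf {\bf (a)} By (\ref{two}),
\[
M_1=\begin{pmatrix}0&1\\-\varepsilon&\varepsilon^2\end{pmatrix},\qquad M_2=\begin{pmatrix}0&0\\1&-\varepsilon\end{pmatrix}.
\]
The eigenvalues of $M_1$ are distinct and have modulus $\sqrt\varepsilon$, while $\tr(M_1M_2)=1-\varepsilon^3$. Some diagonal entry of $S^{-1}M_2S$ therefore has modulus at least $(1-\varepsilon^3)/(2\sqrt\varepsilon)$, and $s^2\ge\|S^{-1}M_2S\|$.

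{\bf (b)} Choose a norm with $\sum_j\|M_j\|x^{-j}<1$, and measure Hermitian matrices by $\max_{\|u\|=1}|u^*Qu|$. The map $Q\mapsto\sum_jx^{-2j}M_j^*QM_j$ has norm at most $\sum_j\|M_j\|^2x^{-2j}<1$ and preserves positive semidefiniteness. Its Neumann series gives the first claim. Conversely, if $Q$ is a positive definite solution, then each $x^{2j}Q-M_j^*QM_j$ is positive definite, so $\|S^{-1}M_jS\|_2\le x^j$. \qed

\medskip
Thus diagonalization, which performs well in the experiments of \cite{M15}, has no finite worst-case ratio even for quartics. By contrast, bisection on $x$ in (\ref{stein}) produces a bound on the zeros that exceeds $s_k(p)^{1/k}$ by a factor of at most $(2+\varepsilon)^{1/k}$, for any prescribed $\varepsilon>0$ and $p\ne z^n$. For fixed $k$, each trial costs $O(n)$ arithmetic operations.

\section{Pellet-like results}

Suppose that $p$ has one large zero $\zeta$ and that its other zeros lie in $|z|\le1$. Pellet's theorem \cite[Section 28]{Marden} separates $\zeta$ from them if $|a_{n-1}|x^{n-1}>x^n+\sum_{j\le n-2}|a_j|x^j$ for some $x>0$. This requires $|a_{n-1}|^2>4|a_{n-2}|$, which fails for $(z-n)(z-1)^{n-1}$ when $n\ge3$. So even $|\zeta|=n$ does not always suffice.

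We consider instead the inclusion set of \cite[Theorem 4.2]{M15}, for general $k$ and an arbitrary norm. Applying Theorem \ref{block} to $\Delta^{-1}C^k\Delta$, with $\Delta=\operatorname{diag}(x^mI,\dots,xI)$ and $x>0$, shows that all the numbers $z_i^k$ lie in
\[
\mathcal G(x)=\bar O(0;x)\cup\Bigl\{w:\min_{\|u\|=1}\|(M_1-wI)u\|\le\tau(x)\Bigr\},
\qquad\tau(x)=\sum_{j=2}^m\frac{\|M_j\|}{x^{j-1}} .
\]
When the off-diagonal blocks are shrunk to zero, the eigenvalues move continuously within $\mathcal G(x)$. The connected component containing $z_i^k$ therefore contains $0$ or an eigenvalue of $M_1$.

\begin{theorem}\label{iso}
Let $n=km$ with $m\ge2$, and let $R_m>1$ be the solution of
\[
R\,(1-1/R)^m=m^m/(m-1)^{m-1}.
\]
{\bf (a)} Let the monic polynomial $p$ of degree $n$ have a zero $\zeta$ with $|\zeta|\ge20^{4/k}R_m$ and all its other zeros in $|z|\le1$. Put $\delta=(R_m/|\zeta|)^{k/4}$ and $x=\delta|\zeta|^k$. Then there is a norm for which
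\[
\mathcal G(x)\subseteq\bar O(0;5x)\cup\bar O(\zeta^k;5x).
\]
These discs are disjoint, and the second contains the $k$th power of exactly one zero.

\noindent{\bf (b)} Fix $m$ and $R$ with $W_m<R<R_m$, and let $p(z)=(z-R)(z-1)^{n-1}$. For all sufficiently large $k$, the points $0$ and $R^k$ lie in the same component of $\mathcal G(x)$, for every norm and every $x>0$.
\end{theorem}
\prf We begin with an estimate common to both parts. Let $z_1=\zeta$ be the large zero and $R=|\zeta|$, and put
\[
\theta=1-\frac1{\min\{R,R_m\}},\qquad\mu=(RK\theta^{-m})^{k/2}.
\]
By Lemma \ref{const}, $\theta<t$. In case (a), $\mu=(RR_m)^{k/2}=\delta^2R^k$. In case (b), $\mu=R^k(K/g(R))^{k/2}$ with $K/g(R)>1$. In both cases $\mu\ge W_m^k$.

Only the first column of $A$ and the first row of $B$ involve $\zeta$. We have $A_{11}=\zeta^k$, and for $i\ge2$ the entry $A_{i1}$ is $z_i$ times the sum of all monomials of degree $k-1$ in $z_1,\dots,z_i$. Hence, for $i,j\ge2$,
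\begin{equation}\label{col}
|A_{i1}|\le R^{k-1}\sum_{l=0}^{k-1}\binom{i-2+l}{l}R^{-l},\qquad|B_{1j}|\le R\binom{j-2}{k-1},
\end{equation}
with equality in case (b). In particular, $|A_{i1}|\le R^{k-1}\theta^{-i}$ and $\sum_j|B_{1j}|\le RK^k$.

Use the norm $\max\{\omega|v_1|,t^2|v_2|,\dots,t^n|v_n|\}$. The first column of $A$ below the diagonal contributes at most $R^{k-1}(t/\theta)^n/\omega$ to the matrix norm, and the first row of $B$ at most $\omega RK^kt^{-n}$. The product of these numbers is $\mu^2$, and we choose $\omega$ to make both equal to $\mu$. The trailing submatrices of order $n-1$ have norm at most $W_m^k$, by Lemma \ref{const}. With $\Pi=\operatorname{diag}(1,0,\dots,0)$, we conclude that
\begin{equation}\label{near}
\|A-\zeta^k\Pi\|\le2\mu,\qquad\|B\|\le\mu .
\end{equation}

{\bf (a)} Here $\delta\le1/20$. By (\ref{near}), $G_1/\zeta^k=\Pi+Z$ with $\|Z\|\le3\delta^2$, and
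\[
\|(\Pi+Z)^2-(\Pi+Z)\|=\|\Pi Z+Z(\Pi-I)+Z^2\|\le7\delta^2 .
\]
Write $M=M_1/\zeta^k$. Lemma \ref{transfer} gives a norm with
\[
\|M\|\le1.01,\qquad\|M^2-M\|\le7\delta^2,\qquad\|M_j\|\le1.01\,\delta^{2j-2}R^{kj}.
\]
It follows that $\tau(x)\le1.01R^k\delta/(1-\delta)\le1.07\,\delta R^k$.

Let $w\zeta^k\in\mathcal G(x)$ lie outside $\bar O(0;x)$. Then $\|(M-wI)u\|\le1.07\,\delta$ for some unit vector $u$, so $|w|\le1.07$. Applying the identity
\[
(w^2-w)I=(M^2-M)-(M+(w-1)I)(M-wI)
\]
to $u$ gives $|w|\,|w-1|\le7\delta^2+3.08\cdot1.07\,\delta<3.7\,\delta<3/16$. With $d=\min\{|w|,|w-1|\}$, the left-hand side is at least $d\max\{d,1-d\}$. Hence $d<1/4$, and then $d\le\frac43\cdot3.7\,\delta<5\delta$. This is the stated inclusion. The last assertion holds because $5x\le R^k/4$ and the other zeros lie in $|z|\le1$.

{\bf (b)} Since $p(0)\neq0$, (\ref{near}) gives $\rho(M_1)=\rho(G_1)\le R^k+3\mu\le4\mu$. Also $\tr M_2=\tr G_2=\tr(BA)$. All terms of this trace have the same sign, because the zeros are positive, so $|\tr M_2|\ge|B_{1n}|A_{n1}$.

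The numbers $\theta^{n-1}\binom{n-2+l}{l}R^{-l}$, $l\ge0$, form a negative binomial distribution with mean $(n-1)/(R-1)$. By Markov's inequality, those with $l<k$ have sum at least $1-m/(R-1)$, which is positive since $R>W_m>m+1$. From (\ref{col}) and Stirling's formula,
\[
|\tr M_2|\ge\Bigl(1-\frac m{R-1}\Bigr)R^k\theta^{1-n}\binom{n-2}{k-1}\ge c\,k^{-1/2}\mu^2 ,
\]
where $c>0$ depends only on $m$ and $R$. Therefore $\|M_2\|\ge c\,k^{-3/2}\mu^2$ in every norm.

Suppose that, for some norm and some $x$, the component of $R^k$ does not contain $0$. Then $x<R^k$, and the component contains an eigenvalue $\beta$ of $M_1$. Taking $u$ to be an eigenvector shows that it contains all of $\bar O(\beta;\tau(x))$. Consequently
\[
4\mu\ge|\beta|>\tau(x)\ge\frac{\|M_2\|}{x}\ge c\,k^{-3/2}\frac{\mu^2}{R^k}.
\]
This is impossible for large $k$, because $\mu/R^k$ grows exponentially. \qed

\medskip
For fixed $m$, the least size of $|\zeta|$ beyond which isolation is guaranteed thus tends to $R_m$ as $k\to\infty$. For example, with $k=n/2$ it tends to $3+2\sqrt2$, whereas for Pellet's theorem it grows at least linearly in $n$. Part (a) is an existence statement: its norm is built from the zeros, and we do not claim that diagonalizing $M_1$ produces it.

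\section{Numerical comparisons}

The table lists the limits, as $k\to\infty$, found in Theorems \ref{main}, \ref{diag} and \ref{iso}. The last column follows from the defining formulas, which give $W_m\sim em$, $V_m\sim2em$ and $R_m\sim\gamma m$, where $\ln\gamma=1+1/\gamma$.

\begin{center}
\begin{tabular}{l|ccccc}
$m=n/k$&2&3&5&10&$m\to\infty$\\\hline
Worst ratio, optimal norm ($W_m$)&5.20&8.00&13.50&27.14&$2.72\,m$\\
Worst ratio, diagonal scaling ($V_m$)&11.09&16.46&27.27&54.41&$5.44\,m$\\
Isolation threshold ($R_m$)&5.83&9.44&16.64&34.61&$3.59\,m$
\end{tabular}
\end{center}

In this limit, nondiagonal similarities improve the worst case by the factor $V_m/W_m$, which exceeds two and tends to two as $m\to\infty$. The same results show the limits of the approach. Root squaring of Graeffe type applies Theorem \ref{scalar} to the scalar polynomial $\det P$, and has the worst ratio $(2^{1/n}-1)^{-1/k}$, which tends to $1$ for fixed $m$. When Theorem \ref{matrix} is applied to $P$ itself, no choice of similarity or norm brings the limit below $W_m\ge3\sqrt3$.

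\end{document}
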